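# On the Locality of Approximating the Minimum Triangle Edge Transversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A triangle edge transversal is a set of edges whose removal makes a graph triangle-free. Censor-Hillel and Khoury showed that in the LOCAL model a minimum one can be approximated within $3+\epsilon$ in $O(\log n/\log\log n)$ rounds. Their lower bounds concern exact solutions only, which leaves open whether constantly many rounds suffice for a constant approximation.

We show that they do not. Every constant approximation requires $\Omega(\sqrt{\log n/\log\log n})$ rounds, and constant-round algorithms have ratio $n^{\Omega(1)}$. The hard graph is a tensor power of a triangulated cylinder.

We also determine the complexity as a function of $\Lambda$, the maximum number of triangles on an edge, when the size and degree of the graph are unrestricted. For every constant ratio above 3 it is $\Theta(\log\Lambda/\log\log\Lambda)$, so the known algorithm is optimal in this parameter. Both lower bounds hold for unweighted graphs and for randomized algorithms with success probability $9/10$. Both extend to approximating a maximum set of edge-disjoint triangles.

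## 1 Introduction

In the *minimum triangle edge transversal* (MTET) problem, the goal is to find a smallest set of edges that meets every triangle of a graph $G$. Its size $\tau(G)$ measures how far $G$ is from being triangle-free. In the distributed version, $G$ is also the communication network, and the output consists of the edges that are marked by one of their endpoints.

Censor-Hillel and Khoury [CK24] initiated the distributed study of MTET. They proved that an exact solution takes diameter time in the LOCAL model, where messages are unbounded, and near-quadratic time in the CONGEST model. They also gave fast approximations, by regarding the edges of $G$ as the nodes of a hypergraph whose hyperedges are the triangles. The maximum degree of this hypergraph is the largest number $\Lambda$ of triangles that contain one edge. The hypergraph vertex cover algorithm of [BEKS19] then gives a deterministic $(3+\epsilon)$-approximation in $O(\log\Lambda/\log\log\Lambda)$ LOCAL rounds, for every constant $\epsilon>0$.

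That algorithm is optimal for hypergraphs, by the lower bound of Kuhn, Moscibroda and Wattenhofer (KMW) [KMW16]. However, the reduction does not use the full power of the network. A node of $G$ sees all triangles that contain it at once, even those that are arbitrarily far apart in the hypergraph. This can be a great help: if every triangle has a side that lies in no other triangle, a 2-approximation takes $O(1)$ rounds (Observation 1), although such hypergraphs encode vertex cover in arbitrary triangle-free graphs. We therefore ask:

> *Does a constant approximation of MTET need more than a constant number of rounds?*

### 1.1 Our Contribution

Our first result answers the question affirmatively. Randomized algorithms are allowed throughout, with success probability $9/10$.

**Theorem 1.** *Any $r$-round LOCAL algorithm that $\alpha$-approximates MTET on connected $n$-node graphs of maximum degree at most $\Delta$ satisfies*
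$$r+1=\Omega\left(\sqrt{\frac{\min\{\log n/\log\log n,\ \log\Delta\}}{\log(2\alpha)}}\right).$$
*With no restriction on the degree, every constant approximation requires $\Omega(\sqrt{\log n/\log\log n})$ rounds, and every $O(1)$-round algorithm has ratio $n^{\Omega(1)}$.*

For constant ratios, the dependence on $n$ equals that of the KMW bound for vertex cover. The proof is short and uses neither cluster trees nor high girth.

Our second result is tight in the parameter that governs the algorithm of [CK24].

**Theorem 2.** *Let $\Lambda\ge2$. Any $r$-round LOCAL algorithm that $\alpha$-approximates MTET on all connected graphs with at most $\Lambda$ triangles per edge satisfies*
$$\alpha=\Omega\left(\Lambda^{1/(6r+14)}/(r+1)\right).$$
*In particular, a ratio of $\mathrm{poly}\log\Lambda$ requires $\Omega(\log\Lambda/\log\log\Lambda)$ rounds.*

**Corollary 1.** *For every constant $\alpha>3$, the LOCAL complexity of $\alpha$-approximating MTET, as a function of $\Lambda$ alone, is $\Theta(\log\Lambda/\log\log\Lambda)$.*

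Finally, both constructions apply to the dual problem.

**Theorem 3.** *Theorems 1 and 2, with $r+1$ in place of $r$ in the bounds, also hold for approximating a maximum set of edge-disjoint triangles.*

The graphs in Theorem 2 have size and degree far larger than $\Lambda$, so that theorem does not subsume Theorem 1. In terms of $n$ or $\Delta$ our bounds are not known to be tight, and a roughly quadratic gap to the upper bound remains.

### 1.2 Technical overview of the lower bounds

The natural reduction from vertex cover represents every node by an edge to a common apex. The resulting network has diameter 2, so it yields nothing in the LOCAL model. Two obstacles stand in the way of repairing it.

**Challenge 1: all three sides must be candidates.** Observation 1 rules out any construction in which each constraint becomes a triangle with a private third side. We need triangles whose three sides look alike but have very different costs.

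For Theorem 1, we start with a triangulated cylinder of height $k$. Its edges have three directions, and each triangle has one side of each direction. Horizontal edges are more numerous than those of either other direction by a factor of $1+1/k$. Far from the boundary, however, the three directions are indistinguishable.

We amplify this small bias with the $d$-th tensor power, whose triangles are exactly the tuples of triangles. The edges that are horizontal in at most $d/3$ coordinates form a small transversal. A local algorithm is blind to direction in about half of the coordinates, and this costs it a factor of $\exp(\Omega(d/k^2))$. Taking $d=\Theta(k^2)$ gives $\log n=\Theta(k^2\log k)$.

**Challenge 2: triangles cannot be prescribed freely.** For Theorem 2, we would like to imitate the KMW hierarchy, in which each level is disguised by padding from the next. Padding degrees is not enough here, because a node sees which *pairs* of its edges share a triangle. Moreover, the triangles of a graph are determined by its edges, and cannot be inserted one at a time.

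We first prescribe triangles in a simplicial complex. Its edges receive hidden random levels, and each face is activated with a probability that depends on the levels of its sides. These probabilities are padded for pairs of levels. The complex is chosen so that neighborhoods can be peeled in layers, and we show that each layer exposes only one more level. A parity construction then converts the active faces into the triangles of a graph, without increasing the number of triangles on an edge.

### 1.3 Related Work

In the centralized setting, MTET has a 2-approximation [K95] and is at least as hard to approximate as vertex cover [KLN10]. The closest distributed work is [CK24]. We are not aware of an earlier super-constant LOCAL lower bound for approximating MTET within arbitrary constant factors.

For constant approximations of vertex cover and matching, the KMW bound is $\Omega(\min\{\sqrt{\log n/\log\log n},\log\Delta/\log\log\Delta\})$ [KMW16, CL21]. Davies-Peck [D26] recently gave $(2+\epsilon)$-approximations for these problems in $O(\log n/\log^2\log n)$ rounds. Logarithmic lower bounds are known for vertex cover with ratios close to 1 [GS14]. Fleming, Hopkins and Yoshida [FHY26] use direct products of constraint systems to prove locality lower bounds for dominating set.

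Several of our tools have precedents. Counting tuples by their composition is the method of types from information theory. The balance $d\approx k^2$ resembles that in Raz's analysis of the repeated odd cycle game [R11]. The idea of levels that hide one another is due to KMW. Finite quotients of buildings serve as analogues of high-girth graphs in [LM07], and are used for sum-of-squares lower bounds in [DFHT21]. Our parity construction is a mod 2 homology cover of an incidence graph, in the spirit of the gadgets of [CFI92].

## 2 Hardness of Approximating MTET

### 2.1 Preliminaries

In the LOCAL model, nodes with unique identifiers exchange unbounded messages with their neighbors in synchronous rounds. We allow them to know $n$, the maximum degree, an upper bound $\Lambda$ on the number of triangles per edge, and the identifiers of their neighbors. They may use private and shared randomness.

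The *$\rho$-neighborhood* of a set of nodes is the subgraph induced by the nodes within distance $\rho$ of it. The output of a node after $r$ rounds is determined by its $(r+1)$-neighborhood, together with the identifiers, port numbers and random bits there.

An algorithm *$\alpha$-approximates* MTET if, on every input, with probability at least $9/10$ it outputs a transversal of size at most $\alpha\tau(G)$. An algorithm that is always feasible and has expected ratio $\alpha$ meets this definition with ratio $10\alpha$, by Markov's inequality.

We begin with the observation mentioned in the introduction.

**Observation 1.** *If every triangle has a side that lies in no other triangle, then MTET can be 2-approximated in $O(1)$ rounds.*

*Proof.* Designate one such side in each triangle, and assign the triangle to the opposite node. Every node marks a smallest set of incident edges that covers the triangles assigned to it.

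In an optimal solution, replace each designated edge by another side of its only triangle. The result is an optimal solution $T$ in which every triangle is covered by an edge at its assigned node. Hence each node marks at most as many edges as its degree in $T$, and these degrees sum to $2\tau(G)$. ∎

Both lower bounds use only the probabilities with which single edges are marked.

**Claim 1.** *Let $p_e$ be the probability that an $\alpha$-approximation algorithm marks the edge $e$ of $G$. Then:*

1. *The values $p_e$ on the sides of any triangle sum to at least $9/10$.*
2. *If $p_e$ is at least $3/10$ on average over an edge set $X$, then $|X|\le5\alpha\tau(G)$.*

*Proof.* A successful run covers every triangle, which gives the first item. The probability that $e$ is marked and the run succeeds is at least $p_e-1/10$. A successful run marks at most $\alpha\tau(G)$ edges, so $|X|/5\le\sum_{e\in X}(p_e-1/10)\le\alpha\tau(G)$. ∎

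### 2.2 A Lower Bound in Terms of $n$ and $\Delta$

In this section we prove Theorem 1. Fix $r\ge0$ and $d\ge1$, and set
$$\rho=r+1,\qquad k=4\rho,\qquad \lambda=1+1/k.$$

**Definition 1 (The cylinder of triangles).** The graph $C$ has node set $\mathbb Z_{k+1}\times\{0,\dots,k\}$. The second coordinate of a node is its *row*. The node $(i,j)$ is joined to $(i+1,j)$ by a *horizontal* edge. If $j<k$, it is also joined to $(i,j+1)$ and $(i+1,j+1)$.

Since $k+1>3$, no triangle winds around the cylinder. Thus the triangles of $C$ lie in $k$ *strips*, each a ring of triangles in the sense of [CK24]. For $0\le j<k$, strip $j$ consists of

- the *lower* triangles $\{(i,j),(i+1,j),(i+1,j+1)\}$, and
- the *upper* triangles $\{(i,j),(i,j+1),(i+1,j+1)\}$.

Every triangle has exactly one horizontal side. We call strip $j$ and its triangles *deep* if $\rho\le j<3\rho$.

**Claim 2.** *There is a distribution on the triangles of $C$ under which the triangle is deep with probability $1/2$, contains any given non-horizontal edge with probability $\frac1{k(k+1)}$, and contains any given horizontal edge with probability $\frac{1}{\lambda k(k+1)}$.*

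*Proof.* In strip $j$, give each lower triangle weight $k-j$ and each upper triangle weight $j+1$. Every strip has total weight $(k+1)^2$, and half of the strips are deep.

A non-horizontal edge lies in one lower and one upper triangle of its strip, whose weights sum to $k+1$. A horizontal edge of row $j$ receives weight $k-j$ from strip $j$ and weight $j$ from strip $j-1$, for a total of $k$. This includes rows $0$ and $k$, where the missing strip corresponds to a zero term. Divide all weights by $k(k+1)^2$. ∎

**The graph construction.** Let $G$ be the $d$-th tensor power of $C$. Its nodes are the $d$-tuples of nodes of $C$, and two tuples are adjacent if they are adjacent in every coordinate. It has $(k+1)^{2d}$ nodes and maximum degree $6^d$. It is connected, because $C$ is connected and not bipartite.

To reach any number of nodes $n\ge(k+1)^{2d}$, attach a path to the node $o=((0,0),\dots,(0,0))$, and call the result $G^+$. This creates no triangle. It preserves the maximum degree, since $o$ has degree $4^d$ in $G$.

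An ordered triangle $(a,b,c)$ has *sides* $e_1=\{a,b\}$, $e_2=\{b,c\}$ and $e_3=\{c,a\}$. The ordered triangles of $G$ are exactly the tuples $t=(t_1,\dots,t_d)$ of ordered triangles of $C$. For an edge $e$ of $G$, let $h(e)$ be the number of coordinates in which it is horizontal, and let $\varphi(e)=h(e)-d/3$. Every triangle satisfies
$$\varphi(e_1)+\varphi(e_2)+\varphi(e_3)=0.\tag{1}$$

Sample a random ordered triangle $t$ of $G$ as follows. Independently in each coordinate, draw a triangle as in Claim 2 and order its nodes uniformly. Let $N=\frac12\,(6k(k+1))^d\,\lambda^{d/3}$.

**Claim 3.** *For every edge $e$ of $G$ and every $p\in\{1,2,3\}$, we have $\Pr[e_p=e]=\lambda^{-\varphi(e)}/N$. Consequently, every $X\subseteq E(G)$ satisfies*
$$|X|=N\cdot\mathbb E\big[\lambda^{\varphi(e_p)}\,\mathbf 1[e_p\in X]\big],\tag{2}$$
*and $\tau(G)\le N$.*

*Proof.* Fix one of the two orientations of $e$. In each coordinate, side $p$ equals the required oriented edge with one sixth of the probability given by Claim 2. Hence $\Pr[e_p=e]=2(6k(k+1))^{-d}\lambda^{-h(e)}$, as claimed, and (2) follows. By (1), the edges with $\varphi(e)\le0$ form a transversal. By (2), there are at most $N$ of them. ∎

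We next describe what an algorithm cannot see. Let $J(t)$ be the set of coordinates $i$ for which $t_i$ is deep. Two ordered triangles $t,t'$ of $G$ are in the same *class* if $J(t)=J(t')$ and $t_i=t'_i$ for every $i\notin J(t)$.

**Claim 4.** *If $t$ and $t'$ are in the same class, then some isomorphism between their $\rho$-neighborhoods in $G^+$ maps $t$ to $t'$, preserving the order of the nodes.*

*Proof.* If $J(t)$ is empty, then $t=t'$. Otherwise both triangles are at distance at least $\rho$ from $o$, so their $\rho$-neighborhoods contain no node of $G^+\setminus G$.

In the infinite triangular lattice, the $\rho$-neighborhood of a triangle extends $\rho$ rows above and below it, and spans $2\rho+2$ consecutive columns. The cylinder has rows $0,\dots,4\rho$ and has $4\rho+1\ge2\rho+3$ columns. Therefore the $\rho$-neighborhood of a deep triangle in $C$ is the same as in the lattice. The automorphisms of the lattice act transitively on its ordered triangles. So for every coordinate $i$, some isomorphism between the $\rho$-neighborhoods $U_i$ of $t_i$ and $U_i'$ of $t_i'$ maps $t_i$ to $t_i'$ in order. For $i\notin J(t)$ we take the identity.

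The product of these maps is an isomorphism between the subgraphs of $G$ induced by $\prod_iV(U_i)$ and $\prod_iV(U_i')$. Every walk of length at most $\rho$ from $t$ stays in the first subgraph, and likewise for $t'$ and the second. Hence the product map restricts to the required isomorphism. ∎

**Lemma 1.** *If an $r$-round algorithm $\alpha$-approximates MTET on $G^+$, then $\ln\alpha\ge\frac{d}{48k^2}-15$.*

*Proof.* Run the algorithm with a uniformly random assignment of the identifiers $1,\dots,n$ and uniformly random port numbers. Let $X=\{e\in E(G):p_e\ge3/10\}$. By Claims 1 and 3, $X$ is a transversal and $|X|\le5\alpha N$.

The value $p_e$ depends only on the isomorphism type of the $\rho$-neighborhood of $e$, rooted at $e$. By Claim 4, each class therefore has an index $p^*$ such that $e_{p^*}\in X$ for *every* triangle of the class.

For the random triangle $t$, let $\xi_{i,p}=2/3$ if side $p$ of $t_i$ is horizontal, and $\xi_{i,p}=-1/3$ otherwise. Then $\varphi(e_p)=\sum_i\xi_{i,p}$. Write $J=J(t)$ and
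$$D_p=\sum_{i\notin J}\xi_{i,p}.$$
Conditioning on the class fixes $J$, $D_1,D_2,D_3$ and $p^*$. In the coordinates of $J$, the positions of the horizontal sides remain independent and uniform. Thus
$$\mathbb E\big[\lambda^{\varphi(e_{p^*})}\mid\text{class}\big]=\gamma^{|J|}\lambda^{D_{p^*}},\qquad\text{where }\gamma=\tfrac13\lambda^{2/3}+\tfrac23\lambda^{-1/3}.$$
Summing (2) over $p$ and applying Jensen's inequality gives
$$\frac{3|X|}{N}\ \ge\ \mathbb E\big[\gamma^{|J|}\lambda^{D_{p^*}}\big]\ \ge\ \exp\Big(\frac d2\ln\gamma-\ln\lambda\cdot\mathbb E\big[\max_p|D_p|\big]\Big).\tag{3}$$

We bound the two terms in the exponent. First,
$$\gamma^3=\frac{(1+\frac1{3k})^3}{1+\frac1k}\ge1+\frac1{3k(k+1)}.$$
Since $\ln(1+1/y)\ge1/(y+1)$ and $3k^2+3k+1\le4k^2$ for $k\ge4$, we get $\ln\gamma\ge1/(12k^2)$.

Second, $D_p$ is the sum of the $d$ independent variables $\xi_{i,p}\mathbf 1[i\notin J]$. Each has mean zero and variance at most $2/9$, because the position of the horizontal side is independent of whether $t_i$ is deep. Hence
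$$\mathbb E\big[\max_p|D_p|\big]\le\Big(\sum_p\mathbb E[D_p^2]\Big)^{1/2}\le\sqrt d .$$

Put $x=d/k^2$. As $\ln\lambda\le1/k$, the exponent in (3) is at least $x/24-\sqrt x\ge x/48-12$. Therefore $15\alpha\ge\exp(x/48-12)$, which proves the lemma. ∎

*Proof of Theorem 1.* Let $d\ge0$ be the largest integer with $(4r+5)^{2d}\le n$ and $6^d\le\Delta$. Then $d\le768(r+1)^2(\ln\alpha+15)$. This follows from Lemma 1 if $d\ge1$, and is trivial otherwise. By the maximality of $d$,
$$\min\Big\{\frac{\ln n}{2\ln(4r+5)},\ \frac{\ln\Delta}{\ln6}\Big\}<d+1=O\big((r+1)^2\log(2\alpha)\big).$$
If $r\le\log n$, then $\ln(4r+5)=O(\log\log n)$ and the stated bound follows. If $r>\log n$, it holds anyway. For $r=O(1)$ and $\Delta=n-1$, the same inequality gives $\alpha=n^{\Omega(1)}$. ∎

### 2.3 A Tight Lower Bound in Terms of $\Lambda$

In this section we prove Theorem 2. We describe a host complex, show how to realize any set of its faces by a graph, and then choose that set at random.

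**The host complex.** We refer to the 2-dimensional simplices of a simplicial complex as its *faces*. The *gallery distance* $\mathrm{dist}(t,t')$ between two faces is the least number of steps from $t$ to $t'$, where a step moves between faces that share an edge.

**Claim 5.** *For every prime power $q$ and every $s\ge1$, there is a finite connected 2-dimensional simplicial complex $Y$ such that:*

1. *Every edge lies in exactly $q+1$ faces.*
2. *Faces that share a node are at gallery distance at most 3.*
3. *If $\mathrm{dist}(t_0,t)=i\le s$, then $t$ has a side all of whose other faces are at gallery distance $i+1$ from $t_0$.*

*Proof.* Consider first the Bruhat–Tits building of $\mathrm{PGL}_3(\mathbb F_q((x)))$. We use the following standard facts [AB08, Chapters 4–6]. This building is a 2-dimensional complex of type $\tilde A_2$, with $q+1$ faces on each edge. It has a Weyl distance $\delta$, with values in the infinite Coxeter group of type $\tilde A_2$, and $\mathrm{dist}(t,t')$ is the length of $\delta(t,t')$. The three generators correspond to the three sides of each face. If $\delta(t_0,t)=w$, $\delta(t,t')$ is a generator $a$, and $wa$ is longer than $w$, then $\delta(t_0,t')=wa$.

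In an infinite Coxeter group, every element is lengthened by some generator, which gives item 3. The Weyl distance between faces that share a node lies in a subgroup generated by two of the generators. Such a subgroup is isomorphic to $S_3$ and its elements have length at most 3, which gives item 2.

It remains to pass to a finite complex. By [CMSZ93], a finitely generated subgroup of $\mathrm{PGL}_3(\mathbb F_q((x)))$ acts simply transitively on the nodes of the building. Finitely generated linear groups are residually finite [M40]. So this group has a normal subgroup of finite index that avoids the finitely many non-identity elements moving a fixed node by at most $10(s+2)$. By normality and transitivity, each of its non-identity elements moves *every* node by more than $10(s+2)$.

Let $Y$ be the quotient by this subgroup. It is a finite simplicial complex, and the quotient map is an isomorphism on balls of radius $s+4$. Each of the three items concerns only faces and galleries inside such a ball, so they hold in $Y$. ∎

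Write $E$ and $F$ for the sets of edges and faces of $Y$. Given a set $\omega\subseteq F$ of *active* faces, we construct a graph $G_\omega$.

**The graph construction: the node set.** Let $I$ be the set of pairs $(e,t)$ in which $e$ is a side of the face $t$. Let $\Gamma=\mathbb F_2^{I}$ and $\Pi=\mathbb F_2^{E\cup F}$, where we identify indices with basis vectors. Define the linear map $\partial:\Gamma\to\Pi$ by $\partial(e,t)=e+t$.

For each node $v$ of $Y$, the graph has a *fiber* $\{v\}\times\Gamma\times\Pi$ and one further node, its *hub*. Together they form the *cluster* of $v$. The node set does not depend on $\omega$. We fix its identifiers once, and number ports in the order of identifiers.

**The graph construction: the edge set.** Each hub is joined to every node of its fiber. For the remaining edges, let
$$I_v=\{(e,t)\in I: v\in e,\ t\in\omega\},$$
and let $\sigma^v$ be the vector $\sigma\in\Gamma$ with its coordinates in $I_v$ set to zero. For every $e=\{u,v\}\in E$ and every $\sigma\in\Gamma$, add an edge $[e,\sigma]$ between
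$$(u,\sigma^u,\partial\sigma+e)\quad\text{and}\quad(v,\sigma^v,\partial\sigma+e).$$
We say that this edge lies *over* $e$. For $e,f\ni v$, the edges $[e,\sigma]$ and $[f,\sigma']$ have the same endpoint in the fiber of $v$ exactly when
$$\sigma+\sigma'\text{ is supported on }I_v\qquad\text{and}\qquad\partial(\sigma+\sigma')=e+f.\tag{4}$$

The graph $G_\omega$ is connected. Its maximum degree is that of the hubs, so it is also independent of $\omega$.

**Claim 6.** *There are $|\Gamma|$ distinct edges over each $e\in E$. The triangles of $G_\omega$ are exactly the sets*
$$\{[e,\sigma+(e,t)]: e\text{ is a side of }t\},\qquad t\in\omega,\ \sigma\in\Gamma .$$
*Thus the edges over the sides of an active face are partitioned into $|\Gamma|$ triangles, and every edge of $G_\omega$ lies in at most $q+1$ triangles.*

*Proof.* Suppose that $[e,\sigma]$ and $[e,\sigma']$ have the same two endpoints, where $e=\{u,v\}$. By (4), $\sigma+\sigma'$ is supported on $I_u\cap I_v$, whose elements all have the form $(e,t)$. Its coordinate at $(e,t)$ is then the coefficient of $t$ in $\partial(\sigma+\sigma')=0$. Hence $\sigma=\sigma'$.

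Each of the listed sets is a triangle, by (4). Conversely, consider any triangle. Fibers are independent sets, so it contains no hub, and its nodes lie in the fibers of three distinct nodes $u,v,w$. Write its sides as $[uv,\sigma_1]$, $[vw,\sigma_2]$ and $[uw,\sigma_3]$, and put
$$\pi_u=\sigma_3+\sigma_1,\qquad\pi_v=\sigma_1+\sigma_2,\qquad\pi_w=\sigma_2+\sigma_3.$$
These vectors sum to zero, and are supported on $I_u$, $I_v$ and $I_w$, respectively.

A pair $(ux,t)$ with $x\notin\{v,w\}$ lies in neither $I_v$ nor $I_w$, so it cannot occur in $\pi_u$. Thus $\pi_u$ involves only pairs $(uv,t)$ and $(uw,t)$ with $t\in\omega$. Since $\partial\pi_u=uv+uw$, the vector $\pi_u$ is nonzero, and each face occurs in it an even number of times. A face that occurs must therefore contain both $uv$ and $uw$. It follows that $t=uvw$ is an active face and $\pi_u=(uv,t)+(uw,t)$. The same argument applies to $\pi_v$, so the triangle is the listed one with $\sigma=\sigma_1+(uv,t)$. ∎

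From now on, let $s=3r+6$.

**Claim 7.** *Suppose that an $r$-round algorithm $\alpha$-approximates MTET on every $G_\omega$. Then there are sets $X(\omega)\subseteq E$ such that:*

1. *$X(\omega)$ contains a side of every active face.*
2. *$|X(\omega)|\le5\alpha|T|$ for every $T\subseteq E$ that contains a side of every active face.*
3. *For every face $t_0$, the set of its sides that lie in $X(\omega)$ is determined by which faces within gallery distance $s$ of $t_0$ are active.*

*Proof.* Put $e$ in $X(\omega)$ if the edges over $e$ are marked with average probability at least $3/10$. Averaging the first item of Claim 1 over the $|\Gamma|$ triangles of an active face gives item 1. The edges over $T$ form a transversal of $G_\omega$, so the second item of Claim 1 gives $|\Gamma||X(\omega)|\le5\alpha|\Gamma||T|$. This is item 2.

For item 3, let $v_0\in t_0$. The outputs in the cluster of $v_0$ depend only on the random bits and on the adjacency lists in the clusters of nodes within distance $r$ of $v_0$ in $Y$. These lists depend only on the states of faces that have a node within distance $r+1$ of $v_0$.

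Let $t$ be such a face, and choose a face on each edge of a shortest path from $v_0$ to $t$. This leads from $t_0$ to $t$ in at most $r+2$ moves between faces that share a node. By Claim 5, $\mathrm{dist}(t_0,t)\le3(r+2)=s$. ∎

**Choosing the active faces.** Let $K=s+1$, let $M\ge2K$ be an integer, and put $Q=M^{2K}$. Let $q$ be the power of two with $Q\le q<2Q$. Set $b_0=M-K$ and $b_1=\dots=b_K=1$.

We define a symmetric function $W$ on $\{0,\dots,K\}^3$, writing
$$S_j(x,y)=\sum_{z=0}^jb_zW(x,y,z).$$
Set $W(j,j,j)=0$ for all $j$. Then, for $j=1,\dots,K$ in turn and all $x,y<j$, set first
$$W(x,y,j)=M^{2j-1}-S_{j-1}(x,y),\quad\text{and then}\quad W(x,j,j)=M^{2j}-S_{j-1}(x,j).\tag{5}$$
Each right-hand side uses only values that are already defined. The weights $b_z$ sum to $M$, so by induction the first value in (5) lies in $[0,M^{2j-1}]$ and the second lies in $[0,M^{2j}]$. Hence $0\le W\le Q$. Note also that $W(0,0,1)=M$.

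Give each edge $e\in E$ an independent *level* $\ell(e)$, equal to $j$ with probability $b_j/M$. Given the levels, activate each face independently, with probability $W(x,y,z)/Q$ if its sides have levels $x,y,z$. Since $W(0,0,0)=0$, every active face has a side of positive level.

We write $x\vee j=\max\{x,j\}$, and apply this notation coordinatewise to the vector $\ell$. The next claim says that averaging over one side exposes only one additional level of the other two.

**Claim 8.** *Let $1\le j\le K$, and let $t$ be a face with sides $e,f,g$. Then*
$$\Pr[t\text{ is active}\mid\ell(e),\ \ell(f),\ \ell(g)\vee j]$$
*is a function of $\ell\vee(j-1)$.*

*Proof.* We first show that, for every $y$, the value $S_j(x,y)$ is the same for all $x<j$. By (5), it equals $M^{2j-1}$ if $y<j$ and $M^{2j}$ if $y=j$. If $y>j$, then for each $z\le j$ we have $W(x,y,z)=M^{2y-1}-S_{y-1}(x,z)$. This is independent of $x<j$, by the first two cases applied with the index $y-1\ge j$.

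Now let $x=\ell(e)$ and $y=\ell(f)$. If $\ell(g)\le j$, the conditional probability is $S_j(x,y)/(Q\sum_{z\le j}b_z)$. If $\ell(g)=z>j$, it is
$$W(x,y,z)/Q=(S_z(x,y)-S_{z-1}(x,y))/Q.$$
In both cases it is unchanged when $x$ varies over $\{0,\dots,j-1\}$. By symmetry, the same holds for $y$. ∎

**Lemma 2.** *Fix a face $t_0$. Condition on $t_0$ being active and on the levels of its sides being a given triple in $\{0,1\}^3$ for which this is possible. Then the joint distribution of the states of the faces within gallery distance $s$ of $t_0$ does not depend on the triple.*

*Proof.* Let $\ell_0$ be the triple of levels on $t_0$, and let $F_i$ be the set of faces at gallery distance exactly $i$ from $t_0$. Given $\ell_0$, the state of $t_0$ is independent of all other states, so we may drop the condition that $t_0$ is active.

Prescribe a state for each face of $F_1\cup\dots\cup F_s$, and let $A$ be the event that all these states occur. Let $a_t(\ell)$ be the probability, given the levels, that $t$ has its prescribed state. We show by downward induction on $i=s,\dots,0$ that there is a function $\psi_i$ with
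$$\Pr[A\mid\ell_0]=\mathbb E\Big[\psi_i\big(\ell\vee(i+1)\big)\prod_{t\in F_1\cup\dots\cup F_i}a_t(\ell)\ \Big|\ \ell_0\Big].\tag{6}$$
For $i=s$, take $\psi_s=1$.

Suppose that (6) holds for some $i\ge1$. By Claim 5, each $t\in F_i$ has a side $g_t$ that lies in no other face of $F_0\cup\dots\cup F_i$. Condition on the values $\ell(g_t)\vee(i+1)$ for $t\in F_i$, and on the exact levels of all other edges. This determines $\ell_0$, the factor $\psi_i$, and all factors $a_t$ with $t\in F_1\cup\dots\cup F_{i-1}$.

For $t\in F_i$, the only remaining randomness in $a_t$ is $\ell(g_t)$. These factors are therefore conditionally independent. By Claim 8 with $j=i+1\le K$, the conditional expectation of each is a function of $\ell\vee i$. Multiplying them into $\psi_i$ defines $\psi_{i-1}$ and completes the step.

For $i=0$, we obtain $\Pr[A\mid\ell_0]=\mathbb E[\psi_0(\ell\vee1)\mid\ell_0]$. The levels are independent, so this depends only on $\ell_0\vee1$, which is $(1,1,1)$ for all triples under consideration. ∎

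**Lemma 3.** *The sets of Claim 7 satisfy $\mathbb E|X(\omega)|\ge|E|/36$.*

*Proof.* Write $X=X(\omega)$. Call a face *critical* if it is active and the levels of its sides are a permutation of $(0,0,1)$.

Condition on a given face $t$ being critical. The position of its side of level 1 is uniform, by the symmetry of $W$. By Lemma 2 and Claim 7, this position is independent of the set of sides of $t$ that lie in $X$, and that set is nonempty. So with probability at least $2/3$, the set $X$ contains a side of $t$ of level 0.

Let $Z_e$ be the number of critical faces containing $e$ if $\ell(e)=0$, and let $Z_e=0$ otherwise. Every critical face contributes 2 to $\sum_eZ_e$, and therefore
$$\mathbb E\sum_{e\in X}Z_e\ \ge\ \frac13\sum_{e\in E}\mathbb E[Z_e].\tag{7}$$

Let $\beta=b_0/M\ge1/2$. Two faces that contain $e$ share no other side. Hence, given $\ell(e)=0$, the variable $Z_e$ is binomial, with mean
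$$\mu=(q+1)\cdot2\beta\cdot\frac1M\cdot\frac MQ\ge1.$$
Thus $\mathbb E[Z_e]=\beta\mu$ and $\mathbb E[Z_e^2]\le\beta(\mu+\mu^2)\le2\beta\mu^2$. The Cauchy–Schwarz inequality and (7) give
$$\Big(\frac{\beta\mu|E|}3\Big)^2\le\mathbb E|X|\cdot\sum_{e\in E}\mathbb E[Z_e^2]\le\mathbb E|X|\cdot2\beta\mu^2|E|.$$
So $\mathbb E|X|\ge\beta|E|/18\ge|E|/36$. ∎

*Proof of Theorem 2.* Recall that $K=3r+7$, and take
$$M=\lfloor(\Lambda/2)^{1/(2K)}\rfloor\ge\Lambda^{1/(2K)}/4.$$
We show that $\alpha\ge M/(180K)$. This is trivial if $M<2K$, so assume that $M\ge2K$.

By Claim 6, every $G_\omega$ has at most $q+1\le2Q\le\Lambda$ triangles per edge, so Claim 7 applies. Take $T$ in that claim to be the set of edges of positive level, whose expected size is $K|E|/M$. With Lemma 3,
$$|E|/36\le\mathbb E|X(\omega)|\le5\alpha K|E|/M,$$
as required.

Finally, if $\alpha\le\mathrm{poly}\log\Lambda$ and $r\le\log\Lambda$, taking logarithms gives $\log\Lambda/(6r+14)=O(\log\log\Lambda)$. ∎

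Corollary 1 follows by combining Theorem 2 with the upper bound in the proof of [CK24, Theorem 3], which uses [BEKS19, Corollary 4.12].

## 3 Hardness of Approximating Triangle Packing

Let $\nu(G)$ be the maximum number of edge-disjoint triangles in $G$. The sides of a maximal such family form a transversal, so $\nu(G)\ge\tau(G)/3$.

In a distributed packing algorithm, each node marks some triangles that contain it. The algorithm is an $\alpha$-approximation if, with probability at least $9/10$, the marked triangles are edge-disjoint and there are at least $\nu(G)/\alpha$ of them.

*Proof of Theorem 3.* Discard every marked triangle that shares an edge with another marked triangle. This does not affect successful runs. Let $z(t)$ be the probability that $t$ is marked and not discarded. Then
$$\sum_{t\ni e}z(t)\le1\ \text{ for every edge }e,\qquad\text{and}\qquad\sum_tz(t)\ge\frac{9\nu}{10\alpha}.\tag{8}$$
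Whether $t$ remains depends only on the outputs of nodes within distance 1 of it. We therefore use both constructions with $r+1$ in place of $r$.

**The bound in terms of $n$ and $\Delta$.** We use the notation of Section 2.2, again with random identifiers and ports. By Claim 4, $z$ is constant on each class. Let
$$\bar\gamma=\tfrac13\lambda^{-2/3}+\tfrac23\lambda^{1/3},\qquad\text{so that}\qquad\bar\gamma^3=\frac{(1+\frac2{3k})^3}{(1+\frac1k)^2}\ge1+\frac1{3(k+1)^2}.$$
Let $j(e)$ be the number of coordinates in which $e$ is a non-horizontal edge of a deep strip, and define
$$c(e)=\lambda^{-\varphi(e)}\,\bar\gamma^{-j(e)}.$$

Every side $e$ of a triangle $t$ has $j(e)\le|J(t)|$. For a uniformly random member of a class, the positions of the horizontal sides in the coordinates of $J$ are independent and uniform. So the average of $c(e_1)+c(e_2)+c(e_3)$ over the class is at least $\sum_p\lambda^{-D_p}$. This is at least 3, since $D_1+D_2+D_3=0$. By (8) and Claim 3,
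$$3\sum_tz(t)\le\sum_tz(t)\sum_{e\in t}c(e)\le\sum_ec(e)=N\,\mathbb E\big[\bar\gamma^{-j(e_1)}\big].$$
Each coordinate contributes to $j(e_1)$ independently with probability $1/3$. The right-hand side is therefore $N\big(\frac23+\frac1{3\bar\gamma}\big)^d=Ne^{-\Omega(d/k^2)}$.

On the other hand, $\mathbb E[\max_p|\varphi(e_p)|]\le\sqrt d$, by the variance calculation in Lemma 1. Applying (2) to a minimum transversal and using Jensen's inequality gives
$$3\tau(G)\ge N\,\mathbb E\big[\lambda^{\min_p\varphi(e_p)}\big]\ge Ne^{-\sqrt d/k}.$$
With (8) and $\nu\ge\tau/3$, we get $\ln\alpha\ge\Omega(d/k^2)-\sqrt d/k-O(1)$. Hence $d=O(k^2\log(2\alpha))$, and we conclude as in the proof of Theorem 1.

**The bound in terms of $\Lambda$.** We use the construction of Section 2.3, but start the recursion (5) from $W(0,0,0)=1/2$. The bounds $0\le W\le Q$, Claim 8 and Lemma 2 hold with the same proofs. Now $W(0,0,1)=M-b_0/2\ge M/2$.

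Call a face *plain* if it is active and all its sides have level 0. A given face is plain with probability $\beta^3/(2Q)$, and critical with probability at least $3\beta^2/(2Q)$.

For a face $t$, let $\bar z(t)$ be the sum of $z$ over the triangles above $t$, divided by $|\Gamma|$. As in Claim 7, this value is determined by the states of the faces within gallery distance $s$ of $t$. By Lemma 2, its expectation is the same whether we condition on $t$ being plain or critical. So in expectation, plain faces contribute no more to $\sum_t\bar z(t)$ than critical faces do. By (8), the faces with a side of positive level contribute at most the number of edges of positive level. Therefore
$$\mathbb E\sum_{t\in F}\bar z(t)\le2K|E|/M.\tag{9}$$

To bound the optimum, let $X$ be the set of sides of a maximal family of edge-disjoint plain faces. By Claim 6, $\nu(G_\omega)\ge|\Gamma||X|/3$. Let $Z_e$ now count the plain faces that contain $e$. Since $X$ meets every plain face, (7) holds. Given $\ell(e)=0$, the variable $Z_e$ is binomial with mean $\mu=(q+1)\beta^2/(2Q)\ge1/8$, so $\mathbb E[Z_e^2]\le9\beta\mu^2$. The Cauchy–Schwarz step of Lemma 3 gives $\mathbb E|X|\ge\beta|E|/81$.

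Thus $\mathbb E[\nu(G_\omega)]=\Omega(|\Gamma||E|)$. With (8) and (9), this gives $\alpha=\Omega(M/K)$, and we conclude as in the proof of Theorem 2. ∎
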